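# Deciding Answer-Set Existence from a Signed Clique-Width Expression: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bliem, Ordyniak and Woltran showed that, for fixed $k$, one can decide in linear time whether a propositional disjunctive program has an answer set, provided that a $k$-expression for its signed incidence graph is given. We give a short, self-contained proof of this theorem. We color atoms by sets of signs, so that modelhood and minimality become a single test: two particular colors must be both present or both absent. The dynamic programming algorithm then needs no separate treatment of classical models, proper subsets or negation, and its correctness follows from one set equality. It runs in time $2^{2^{O(k)}}$ times the length of the given expression.

## 1 Introduction

In disjunctive Answer Set Programming (ASP) [8], a solution must satisfy a program and must also be minimal for a second program that depends on the solution. This makes the existence of an answer set $\Sigma_2^P$-complete [5], and it motivates the search for structural parameters under which the problem is tractable.

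One such parameter is the clique-width of the signed incidence graph. Tractability for this parameter follows from the monadic second-order definition of answer sets by Gottlob, Pichler and Wei [9], combined with the meta-theorem of Courcelle, Makowsky and Rotics [4]. That argument leaves the construction of the algorithm to the meta-theorem. A general result is also available for quantified Boolean formulas with a bounded number of quantifier blocks and bounded signed clique-width [3]. It rests on knowledge compilation, and applying it to another problem requires a width-preserving encoding, such as those developed for argumentation in [12].

The closest work to ours, and the only direct proof we know of, is due to Bliem, Ordyniak and Woltran [2, Theorem 4]. They first adapt the SAT algorithm of Fischer, Makowsky and Ravve [7] to classical models. A second algorithm then stores a summary of a candidate $I$ together with summaries of the proper subsets of $I$. Algorithms for treewidth use the same layout [6, 10]. Its two components have different meanings and interact. Disjoint union splits into three cases, according to the side on which a subset is proper. A negative edge updates the summaries of the subsets by consulting the summary of the candidate. Each of the two algorithms has its own induction, to be carried out in two directions.

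We reprove the theorem of [2] at full strength, with two simplifications.

First, we *make the three signs behave alike*. Given $J\subseteq I$, we color each atom with the set of signs under which it would satisfy a rule. The summary of $(J,I)$ just lists the colors that occur on each label. One update rule serves all signs, and it consults no other summary.

Second, we *make the candidate an ordinary subset*. The same summary shows whether $J=I$ and whether $J$ satisfies the reduct, and $I$ is an answer set exactly when these two answers agree for every $J\subseteq I$. Disjoint union therefore becomes a plain product, and no preliminary algorithm for classical models is needed. What remains is to apply the graph operations elementwise to sets of summaries.

Several ingredients are borrowed. Recording truth values and unsatisfied rules per label comes from [7] and [2]. Pairs $J\subseteq I$ are the here-and-there interpretations behind the characterizations of answer sets by Pearce [13] and Turner [15]. Passing to sets of summaries is the subset construction for tree automata [14], which is also the basis of [3]. A generic treatment of subset minimization on tree decompositions appears in [1], and one of our colors does the job of the flag that marks proper subsets in such algorithms. Our contribution is the encoding that combines these ingredients, and the short proof it allows. The proof uses none of the cited results.

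## 2 Preliminaries

**Answer Set Programming.** A *program* $\Pi$ has a finite set $\mathcal A(\Pi)$ of atoms and a finite set $\mathcal R(\Pi)$ of rules. A rule $r$ is specified by three sets of atoms: its head $h(r)$, its positive body $p(r)$ and its negative body $n(r)$. A set $I\subseteq\mathcal A(\Pi)$ is a *model* of $r$ if
$$h(r)\cap I\neq\emptyset,\qquad p(r)\not\subseteq I,\qquad\text{or}\qquad n(r)\cap I\neq\emptyset .$$
It is a model of $\Pi$ if it is a model of every rule. The *reduct* $\Pi^I$ is obtained by discarding all rules $r$ with $n(r)\cap I\neq\emptyset$ and erasing the negative bodies of the others. A model $I$ of $\Pi$ is an *answer set* if no proper subset of $I$ is a model of $\Pi^I$.

**Graphical Representation.** The *signed incidence graph* $\mathrm{SINC}(\Pi)$ has the atoms and rules as vertices. For each *sign* $\ell\in\{h,p,n\}$, it has an edge of sign $\ell$ between $a$ and $r$ if and only if $a\in\ell(r)$. We allow an atom to occur in several parts of a rule, in which case there is one edge for each sign.

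**Clique-Width.** A *$k$-expression* is a term that builds a graph with signed edges and with vertex labels in $[k]=\{1,\dots,k\}$. It uses the following operations.

- $i(v)$ creates a vertex $v$ with label $i$.
- $\sigma_1\oplus\sigma_2$ forms the disjoint union.
- $\rho_{i\to j}(\sigma)$ changes label $i$ to $j$.
- $\eta^\ell_{i,j}(\sigma)$, for $i\ne j$, adds all missing edges of sign $\ell$ between vertices labeled $i$ and vertices labeled $j$.

The *clique-width* of a graph is the least $k$ for which some $k$-expression builds it. We write $|\sigma|$ for the number of nodes in the parse tree of $\sigma$. In an expression for $\mathrm{SINC}(\Pi)$, each leaf indicates whether its vertex is an atom or a rule. Atoms and rules may share a label.

## 3 Clique-Width

Fix a program $\Pi$ and a $k$-expression $\theta$ for $\mathrm{SINC}(\Pi)$. For a subexpression $\sigma$ of $\theta$, let $G_\sigma$ be the labeled graph built by $\sigma$, and let $A_\sigma$ be its set of atoms. Since edges are never deleted, every edge of $G_\sigma$ joins an atom to a rule.

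### 3.1 Answer-Set Semantics

We use four *colors*, each of which is a set of signs:
$$\mathsf t=\{h,n\},\qquad \mathsf d=\{p,n\},\qquad \mathsf f=\{p\},\qquad \mathsf u=\emptyset .$$
The letters stand for *true*, *dropped*, *false* and *unsatisfied*. A *state* is a subset of $[k]\times\{\mathsf t,\mathsf d,\mathsf f,\mathsf u\}$. It is *balanced* if $\mathsf d$ and $\mathsf u$ both occur in it or neither does.

**Definition 1.** Let $J\subseteq I\subseteq A_\sigma$. Color the atoms in $J$ with $\mathsf t$, those in $I\setminus J$ with $\mathsf d$, and those in $A_\sigma\setminus I$ with $\mathsf f$. A rule of $G_\sigma$ is *satisfied* if an edge of $G_\sigma$ joins it to an atom whose color contains the sign of that edge. Color the unsatisfied rules with $\mathsf u$ and leave the satisfied ones uncolored. We set
$$S_\sigma(J,I)=\{(i,c)\mid \text{some vertex of $G_\sigma$ has label $i$ and color $c$}\}$$
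and
$$\Gamma_\sigma(I)=\{S_\sigma(J,I)\mid J\subseteq I\}.$$

**Lemma 1.** *A set $I\subseteq\mathcal A(\Pi)$ is an answer set of $\Pi$ if and only if every state in $\Gamma_\theta(I)$ is balanced.*

*Proof.* Let $J\subseteq I$. The color of an atom $a$ contains $h$ iff $a\in J$, contains $p$ iff $a\notin J$, and contains $n$ iff $a\in I$. So a rule $r$ of $G_\theta$ is satisfied iff
$$h(r)\cap J\ne\emptyset,\qquad p(r)\not\subseteq J,\qquad\text{or}\qquad n(r)\cap I\neq\emptyset .$$
Hence $\mathsf u$ is absent from $S_\theta(J,I)$ iff $J$ is a model of $\Pi^I$. For $J=I$, the displayed condition also shows that $I$ is a model of $\Pi^I$ iff it is a model of $\Pi$.

The color $\mathsf d$ is absent iff $J=I$. Thus all states in $\Gamma_\theta(I)$ are balanced iff $I$ is a model of $\Pi$ and no proper subset of $I$ is a model of $\Pi^I$. ∎

### 3.2 The Algorithm

We first let the unary graph operations act on a state $S$.

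- $\rho_{i\to j}(S)$ replaces each pair $(i,c)$ of $S$ by $(j,c)$.
- $\eta^\ell_{i,j}(S)$ removes each pair $(y,\mathsf u)$ for which $S$ contains a pair $(x,c)$ with $\{x,y\}=\{i,j\}$ and $\ell\in c$.

Below, $\omega$ stands for any relabeling or edge insertion.

**Lemma 2.** *Let $J\subseteq I\subseteq A_\sigma$.*

*(a) If $\sigma=\sigma_1\oplus\sigma_2$, then $S_\sigma(J,I)=S_{\sigma_1}(J_1,I_1)\cup S_{\sigma_2}(J_2,I_2)$, where $J_m=J\cap A_{\sigma_m}$ and $I_m=I\cap A_{\sigma_m}$.*

*(b) If $\sigma=\omega(\sigma')$, then $S_\sigma(J,I)=\omega(S_{\sigma'}(J,I))$.*

*Proof.* Unions and relabelings add no edges and so change no colors. This gives (a), and (b) for relabelings.

An insertion $\eta^\ell_{i,j}$ preserves all labels and all colors of atoms, and satisfied rules stay satisfied. An unsatisfied rule with label $y$ becomes satisfied iff some atom has a label $x$ with $\{x,y\}=\{i,j\}$ and a color $c$ with $\ell\in c$. As $\mathsf u$ contains no sign, this holds iff $S_{\sigma'}(J,I)$ contains such a pair $(x,c)$. The condition depends on the rule only through $y$. So all unsatisfied rules with label $y$ become satisfied if it holds, and none does otherwise. This is the action of $\eta^\ell_{i,j}$ on states. ∎

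The algorithm applies these operations elementwise.

**Definition 2.** The *table* $g(\sigma)$ is a family of sets of states. For an atom $a$ and a rule $r$:

- $g(i(a))$ has the two members $\big\{\{(i,\mathsf f)\}\big\}$ and $\big\{\{(i,\mathsf d)\},\{(i,\mathsf t)\}\big\}$;
- $g(i(r))$ has the single member $\big\{\{(i,\mathsf u)\}\big\}$.

For compound expressions,
$$\begin{aligned}
g(\sigma_1\oplus\sigma_2)&=\big\{\{S_1\cup S_2\mid S_1\in\Gamma_1,\ S_2\in\Gamma_2\}\ \big|\ \Gamma_1\in g(\sigma_1),\ \Gamma_2\in g(\sigma_2)\big\},\\
g(\omega(\sigma))&=\big\{\{\omega(S)\mid S\in\Gamma\}\ \big|\ \Gamma\in g(\sigma)\big\}.
\end{aligned}$$

**Example 1.** Let $\Pi$ consist of the rule $r\colon a\vee b\leftarrow$, and take $\theta=\eta^h_{1,2}(1(a)\oplus1(b)\oplus2(r))$. We abbreviate $(1,\mathsf t)$ as $1\mathsf t$, and so on. Before the edge insertion, every state contains $2\mathsf u$. The insertion removes it from the states that contain $1\mathsf t$. The resulting table has three members:

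| Member of $g(\theta)$ | Candidates $I$ | Unbalanced state |
|---|---|---|
| $\{\{1\mathsf f,2\mathsf u\}\}$ | $\emptyset$ | $\{1\mathsf f,2\mathsf u\}$ |
| $\{\{1\mathsf d,1\mathsf f,2\mathsf u\},\ \{1\mathsf t,1\mathsf f\}\}$ | $\{a\}$, $\{b\}$ | none |
| $\{\{1\mathsf d,2\mathsf u\},\ \{1\mathsf d,1\mathsf t\},\ \{1\mathsf t\}\}$ | $\{a,b\}$ | $\{1\mathsf d,1\mathsf t\}$ |

The same test rejects $\emptyset$, which is not a model, and $\{a,b\}$, which is not minimal.

**Lemma 3.** *For every subexpression $\sigma$ of $\theta$, we have $g(\sigma)=\{\Gamma_\sigma(I)\mid I\subseteq A_\sigma\}$.*

*Proof.* We use induction on $\sigma$. For $\sigma=i(a)$, the two listed members are $\Gamma_\sigma(\emptyset)$ and $\Gamma_\sigma(\{a\})$. For $\sigma=i(r)$ there are no atoms and no edges, and the listed member is $\Gamma_\sigma(\emptyset)$.

If $\sigma=\omega(\sigma')$, then Lemma 2(b) gives
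$$\Gamma_\sigma(I)=\{\omega(S)\mid S\in\Gamma_{\sigma'}(I)\}.$$

If $\sigma=\sigma_1\oplus\sigma_2$, the sets $I\subseteq A_\sigma$ are exactly the unions $I_1\cup I_2$ with $I_m\subseteq A_{\sigma_m}$. The subsets of such a union are exactly the sets $J_1\cup J_2$ with $J_m\subseteq I_m$. So Lemma 2(a) gives
$$\Gamma_\sigma(I_1\cup I_2)=\{S_1\cup S_2\mid S_1\in\Gamma_{\sigma_1}(I_1),\ S_2\in\Gamma_{\sigma_2}(I_2)\}.$$

In both cases, letting $I$ range over all subsets of $A_\sigma$ and applying the induction hypothesis yields the formula of Definition 2. ∎

**Theorem 1.** *Given a $k$-expression $\theta$ for the signed incidence graph of a program $\Pi$, one can decide in time $2^{2^{O(k)}}\cdot|\theta|$ whether $\Pi$ has an answer set. In particular, the time is linear for every fixed $k$.*

*Proof.* By Lemmas 1 and 3, $\Pi$ has an answer set iff some member of $g(\theta)$ consists of balanced states only. There are $N=2^{4k}$ states, so each table has at most $2^N$ members, each of size at most $N$. Evaluating Definition 2 bottom-up therefore takes time $2^{O(N)}$ per node of $\theta$, and so does the final test. ∎

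### 3.3 Remarks

**Classical models.** The same table also yields [2, Theorem 3]. By the proof of Lemma 1, $S_\theta(J,I)$ avoids both $\mathsf d$ and $\mathsf u$ iff $J=I$ and $I$ is a model of $\Pi$. So $\Pi$ has a model iff some member of $g(\theta)$ contains such a state.

**Table size.** All states in $\Gamma_\sigma(I)$ contain the same pairs of color $\mathsf f$. Hence $|g(\sigma)|\le 2^k\cdot2^{8^k}$. This is below the number $8^k\cdot 2^{8^k}$ of possible table entries in [2], so the simpler proof does not worsen that bound.

**Repeated edge insertions.** As in the correctness proofs of [2], an insertion in our setting adds its sign to every pair of vertices it addresses. One could instead stipulate that an existing edge keeps its first sign and receives no other. Theorem 1 also holds under that convention, by the following standard rewriting (cf. [11]).

For each subexpression $\sigma$, let $T_\sigma(x,y)$ be the sign, if any, that the operations above $\sigma$ would give to two nonadjacent vertices labeled $x$ and $y$. These arrays are computed top-down, starting with no entries at the root:

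- A union passes its array to both arguments.
- A relabeling $\rho$ passes down $(x,y)\mapsto T_\sigma(\rho(x),\rho(y))$.
- An insertion $\eta^\ell_{i,j}$ passes its array down after setting the entries $(i,j)$ and $(j,i)$ to $\ell$.

Now delete all insertions. At each union $\sigma=\sigma_1\oplus\sigma_2$, raise the labels of $\sigma_2$ by $k$, form the union, apply $\eta^\ell_{x,k+y}$ whenever $T_\sigma(x,y)=\ell$, and restore the labels. Any two vertices are first brought together at exactly one union. They receive their correct sign there, if they have one, and no other insertion addresses them. In time $O(k^2|\theta|)$ we thus obtain a $2k$-expression for the same graph on which the two conventions agree, and Theorem 1 applies to it.

## 4 Conclusion

We have given an elementary proof that the existence of an answer set can be decided in linear time from a $k$-expression for the signed incidence graph, for fixed $k$. The semantics of ASP enters only through the four colors and Lemma 1. Lemma 2 follows a single coloring through the graph operations, and Lemma 3 lifts this to all candidates at once.

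As in [2], the expression must be supplied and the dependence on $k$ is doubly exponential. It would be interesting to see which other nonmonotonic formalisms admit a comparable test on a constant number of colors.
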